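# The base capacity and the investment boundary in a capacity expansion problem with scrap value and random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the finite-horizon irreversible investment model with concave scrap value of Chiarolla (arXiv:2209.09878). There the base capacity $l^\star_y$, which depends on the initial capacity $y$, is identified with the investment boundary $\hat y$ for deterministic coefficients satisfying convexity and monotonicity conditions. We show that this identity fails as stated, and we prove its corrected form for all the random coefficients allowed by the model, without those conditions. The boundary is the unique upper right-continuous solution of a representation problem that does not involve $y$. It equals $l^\star_y$ wherever the uncontrolled capacity does not exceed it.

We then assume that the coefficients are path functionals that are Lipschitz under deletion of a piece of the path, that capital has such a user cost, and that marginal profit and scrap value satisfy regularity and Inada conditions. In this non-Markovian, possibly degenerate setting the boundary is continuous. Backward induction on a grid of mesh $h$ recovers it with relative error $O(\sqrt h)$, uniformly in the Brownian path and locally uniformly in $[0,T)$. This order cannot be improved.

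## 1 Introduction

This paper relates the two standard descriptions of optimal irreversible investment when the firm has a scrap value and the coefficients are random. It also measures the error made when the investment threshold is computed by backward induction. The setting is that of Chiarolla [7]. A firm chooses a non-decreasing process $\nu$ to maximize

$$
\mathcal J_y(\nu)=E\Big\{\int_0^T e^{-\int_0^t\mu_F}\tilde R(C(t),w(t),r(t))\,dt+e^{-\int_0^T\mu_F}G(C(T))-\int_{[0,T)}e^{-\int_0^t\mu_F}\,d\nu(t)\Big\},\tag{1.1}
$$

where its capacity follows

$$
dC(t)=C(t)\big[-\mu_C(t)\,dt+\sigma_C^\top(t)\,dW(t)\big]+f_C(t)\,d\nu(t),\qquad C(0)=y>0.\tag{1.2}
$$

The first description [1, 9] attaches an optimal stopping problem to each marginal unit of capacity. The level below which that unit is bought at once is the *investment boundary* $\hat y$. The second, due to Riedel and Su [18], obtains a *base capacity* from the Representation Theorem of Bank and El Karoui [3]. Chiarolla and Ferrari [8] proved that the two coincide when the coefficients are deterministic and there is no scrap value. Infinite-horizon diffusion and Lévy models are treated in [13, 14].

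With a scrap value, [7] constructs a base capacity $l^\star_y$ that depends on $y$. Its main result, Theorem 5.1, asserts that $l^\star_y=\hat y$ under an Inada condition, for strictly decreasing $G'$ and deterministic coefficients, provided that

$$
\tilde R_C \text{ and } G' \text{ are convex},\qquad \|\sigma_C\|^2\le\mu_C,\qquad \mu_C+\mu_F\le -f_C'/f_C.\tag{1.3}
$$

Since $\mu_C+\mu_F>0$ there, the last inequality rules out even a constant conversion factor $f_C$.

Our first main result, Theorem 5.1 below, uses none of these hypotheses. It shows that $\hat y=l^\star_0$, and that $l^\star_y=\hat y$ wherever the uncontrolled capacity is at most $\hat y$. Some such restriction is necessary: under the hypotheses of [7], the processes $l^\star_y$ and $\hat y$ differ for *every* $y>0$. The optimal policy of [7] and its integral equation for $\hat y$ remain correct, and they do not need (1.3).

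The purpose of the identification is to compute $\hat y$ by discretizing the representation problem, as proposed in [4, 7, 8]. Our second main result, Theorem 5.5, justifies this for path-dependent coefficients. Under Assumption-[L] of Section 4, the solution $l^\pi$ on any partition of mesh $h$ satisfies

$$
\hat y(t_i)\le l^\pi(t_i)\le e^{K\sqrt h}\,\hat y(t_i)\qquad\text{for } t_i\le T_1<T,
$$

with a non-random $K$ depending on $T_1$. Under the same assumption the boundary is continuous, and so is the optimal investment after time $0$. In [7] the latter is obtained only for deterministic coefficients satisfying (1.3).

The earlier rates for stopping boundaries known to us concern Markov problems. Chernoff [6], Dupuis and Wang [11], and Lai, Yao and AitSahlia [15] identify the term of order $\sqrt h$ for one-dimensional non-degenerate diffusions, and Vecer [19] estimates a remainder in the Chow–Robbins problem. Noba, Pérez, Yamazaki and Zhang [16] obtain rates for Gittins indices of Lévy processes with Poisson decision times. We do not identify a leading constant. On the other hand, we need no Markov property, no ellipticity and no differentiability of the boundary, and the grid is arbitrary.

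Several ideas are borrowed. Section 3 adapts arguments of [3, 4, 12] to the terminal term. Bank and Besslich [2] allow measures with atoms, which is another way to encode such a term, and we claim no novelty for the method of that section. Proposition 4.4 is a path-dependent analogue of the monotonicity cones used to obtain Lipschitz free boundaries; see [10] for a probabilistic treatment of Markov problems. Lemma 4.6 plays the role of Caffarelli's non-degeneracy estimate [5].

Section 2 sets out the model, and Section 3 solves the representation problem and its discretization. Section 4 studies the boundary for path-dependent coefficients. Section 5 contains the main results and two examples. Appendix A reviews the facts on optimal stopping that we use.

## 2 The Model

Let $(\mathcal F_t)$ be the augmented filtration of an $n$-dimensional Brownian motion $W$ on $[0,T]$. We write $E_\tau=E\{\,\cdot\mid\mathcal F_\tau\}$. Investment processes are adapted, non-decreasing and left-continuous, with $\nu(0)=0$ and finite expected cost. The following three assumptions hold throughout.

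**Assumption-[C].** The processes $\mu_C\ge0$, $\mu_F\ge0$ and $\sigma_C$ are bounded and progressively measurable. The conversion factor $f_C$, the wage $w$ and the interest rate $r$ are continuous and adapted, with values in compact subintervals of $(0,\infty)$.

Let $A$ be a compact rectangle containing the values of $(w,r)$.

**Assumption-[R].** The function $\tilde R:[0,\infty)\times A\to[0,\infty)$ is continuous. It is increasing and strictly concave in the capacity $c$, with derivative $\tilde R_C$ continuous on $(0,\infty)\times A$. Moreover $\sup_A\tilde R(c,\cdot)/c\to0$ as $c\to\infty$.

These are the properties we need of the reduced production function of [7], which is the profit rate after optimizing over labour and operating capital.

**Assumption-[G].** The function $G:[0,\infty)\to[0,\infty)$ is concave, non-decreasing and $C^1$, with $G'(\infty)=0$ and $G'(0)f_C(T)\le1$.

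Only where stated do we use the Inada condition

$$
\tilde R_C(0+,w,r)=\infty\qquad\text{for all }(w,r)\in A.\tag{2.1}
$$

Let $C^o$ solve (1.2) with $y=1$ and $\nu=0$. Then $C=C^o(y+\bar\nu)$, where $\bar\nu(t)=\int_{[0,t)}(f_C/C^o)\,d\nu$. Put $D(t)=e^{-\int_0^t\mu_F}C^o(t)$ and

$$
k(t)=\frac{D(t)}{f_C(t)},\qquad g(t,z)=D(t)\tilde R_C(zC^o(t),w(t),r(t)),\qquad \gamma(z)=D(T)G'(zC^o(T)).
$$

The function $g(t,\cdot)$ is continuous and strictly decreasing, $\gamma$ is continuous and non-increasing, both vanish at infinity, and $\gamma\le k(T)$. We define $g$ at $0$ and $\infty$ by its limits. By concavity $c\tilde R_C\le\tilde R$, so $\sup_t k(t)$ and $\sup_t g(t,z)$ have all moments for $z>0$.

For $y\ge0$, $z>0$ and a stopping time $\tau$, set

$$
\Gamma^{y,z}(\tau)=\operatorname*{ess\,inf}_{\tau\le\theta\le T}E_\tau\Big\{\int_\tau^\theta g(u,z)\,du+k(\theta)1_{\{\theta<T\}}+\gamma(y\vee z)1_{\{\theta=T\}}\Big\}.\tag{2.2}
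$$

We take right-continuous versions. Outside one null set they are non-increasing in rational $z$ and bounded by $k$ on $[0,T)$.

The ratio $\Gamma^{0,z}(t)/D(t)$ is the shadow value of capital at capacity $zC^o(t)$. The investment boundary is the largest capacity at which it equals the replacement cost $1/f_C(t)$:

$$
\hat y(t)=C^o(t)\sup\{z\in\mathbb Q,\ z>0:\ \Gamma^{0,z}(t)=k(t)\},\qquad t<T,\tag{2.3}
$$

with $\sup\emptyset=0$. For deterministic coefficients this is the boundary of [7]; see Appendix A.

## 3 Solving the representation problem with a scrap value

Let $l$ be an optional process on $[0,T)$ with values in $[0,\infty]$. Assume it is upper right-continuous, that is, $\limsup_{s\downarrow t}l(s)\le l(t)$. Write

$$
L=l/C^o,\qquad M(\tau,u)=\sup_{\tau\le s<u}L(s).
$$

We call $l$ a *base capacity with parameter $y\ge0$* if, for every stopping time $\tau$, on $\{\tau<T\}$,

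$$
E_\tau\Big\{\int_\tau^T g(u,M(\tau,u))\,du+\gamma(y\vee M(\tau,T))\Big\}\le k(\tau),\quad\text{with equality where } l(\tau)>0.\tag{3.1}
$$

For $y>0$ and positive $l$, this is the equation that characterizes $l^\star_y$ in [7, Corollary 3.6]. For $y=0$ it does not involve the initial capacity.

**Lemma 3.1.** *Let $l$ be a base capacity with parameter $y$, and let $z>0$. On $\{\tau<T\}$, the time $\theta=\inf\{u\in[\tau,T):L(u)\ge z\}\wedge T$ is optimal in (2.2), and*

$$
\Gamma^{y,z}(\tau)=E_\tau\Big\{\int_\tau^T g(u,z\vee M(\tau,u))\,du+\gamma(y\vee z\vee M(\tau,T))\Big\},\tag{3.2}
$$

$$
\{L(\tau)\ge z\}=\{\Gamma^{y,z}(\tau)=k(\tau)\}\quad a.s.\tag{3.3}
$$

**Proof.** For any stopping time $\theta'\ge\tau$, bound $k(\theta')$ from below by (3.1). Since $z$ and $M(\theta',u)$ are both at most $z\vee M(\tau,u)$, the cost of $\theta'$ is at least the right side of (3.2).

For $\theta'=\theta$ every inequality is an equality. Indeed, $M(\tau,u)\le z$ for $u\le\theta$. On $\{\theta<T\}$, upper right-continuity gives $L(\theta)\ge z>0$, so (3.1) is an equality at $\theta$, and $M(\theta,u)=z\vee M(\tau,u)$ for $u>\theta$. This proves optimality and (3.2).

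If $L(\tau)\ge z$, then (3.2) equals $k(\tau)$ by (3.1). If $L(\tau)<z$, then $M(\tau,u)<z$ for $u$ near $\tau$. As $g$ is strictly decreasing, (3.2) is then strictly smaller than the left side of (3.1). $\square$

**Theorem 3.2.** *For each $y\ge0$ there is a base capacity $l^\star_y$ with parameter $y$. It is finite, unique up to indistinguishability, and given by*

$$
l^\star_y(t)=C^o(t)\sup\{z\in\mathbb Q,\ z>0:\ \Gamma^{y,z}(t)=k(t)\}.\tag{3.4}
$$

*Under (2.1), equality holds in (3.1) on all of $\{\tau<T\}$.*

**Proof.** By (3.3), two base capacities agree at every stopping time, so uniqueness follows from the optional section theorem. Finiteness follows in the same way, because the left side of (3.1) vanishes where $l(\tau)=\infty$.

Define $l$ by (3.4). It is optional, and it is upper right-continuous because $\Gamma^{y,z}$ and $k$ are right-continuous. For rational $z$, let $\theta_z$ be the first time in $[\tau,T)$ at which $\Gamma^{y,z}=k$, or $T$ if there is none. This time is optimal (Appendix A), and for $\tau<u\le T$,

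$$
\{M(\tau,u)<z\}\subset\{\theta_z\ge u\}\subset\{M(\tau,u)\le z\}.
$$

Take rationals $z<z'$, and use $\theta_z$ in both problems. This gives

$$
\begin{aligned}
\Gamma^{y,z}(\tau)-\Gamma^{y,z'}(\tau)\ge E_\tau\Big\{&\int_\tau^T[g(u,z)-g(u,z')]1_{\{M(\tau,u)<z\}}\,du\\
&+[\gamma(y\vee z)-\gamma(y\vee z')]1_{\{M(\tau,T)<z\}}\Big\}.
\end{aligned}
$$

Using $\theta_{z'}$ instead gives the reverse inequality, with the events $\{M\le z'\}$ in place of $\{M<z\}$.

Sum these bounds over a rational partition of $[z,\infty)$. The choice $\theta=T$ in (2.2) shows that $\Gamma^{y,z'}(\tau)\to0$ as $z'\to\infty$. As the mesh tends to zero, both sums converge to the right side of (3.2), by dominated convergence. So (3.2) holds for this $l$ and every rational $z$.

On $\{L(\tau)>z\}$, (3.2) is the equality in (3.1). Letting $z\downarrow0$ gives the inequality everywhere, by monotone convergence.

Finally, assume (2.1) and let $\theta_0=\inf_z\theta_z$. On $(\tau,\theta_0)$ we have $g(u,M(\tau,u))=\infty$, so (3.1) forces $\theta_0=\tau$. Hence $\Gamma^{y,z}(\tau)\ge E_\tau\{k(\theta_z)1_{\{\theta_z<T\}}\}\to k(\tau)$ as $z\downarrow0$, which gives equality. $\square$

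Now let $\pi=\{0=t_0<\dots<t_N=T\}$ be a partition. With $L_j=l^\pi(t_j)/C^o(t_j)$, the discretized problem is

$$
E_{t_i}\Big\{\int_{t_i}^T g\big(u,\max_{t_i\le t_j<u}L_j\big)\,du+\gamma\big(\max_{i\le j<N}L_j\big)\Big\}=k(t_i),\qquad i<N.\tag{3.5}
$$

Let $\Gamma^z_\pi$ denote (2.2) with $y=0$ and with $\theta$ restricted to values in $\pi$.

**Proposition 3.3.** *Under (2.1), problem (3.5) has a unique positive adapted solution $l^\pi$. For each $z>0$, $\{L_i\ge z\}=\{\Gamma^z_\pi(t_i)=k(t_i)\}$ a.s.*

**Proof.** Suppose $L_{i+1},\dots,L_{N-1}$ are known. Computed with a regular conditional distribution, the left side of (3.5) is a continuous function of $L_i$ that decreases strictly from $\infty$ to $0$. This determines $L_i$. Equation (3.5) then holds at all $\pi$-valued stopping times before $T$, and the proof of Lemma 3.1 applies to those times. $\square$

## 4 The case of path-dependent Lipschitz coefficients

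Take $\Omega$ to be the space of continuous paths starting at $0$. Let $\omega\otimes_t\omega'$ equal $\omega$ on $[0,t]$ and $\omega(t)+\omega'(\cdot-t)$ afterwards. For $t\le\bar t$, set

$$
\rho(t,\bar t;\omega)=\sqrt{\bar t-t}+\max_{t\le s\le\bar t}|\omega(s)-\omega(t)|.
$$

Call a non-anticipative Borel functional $\phi$ *cut-Lipschitz* if, for some $\Lambda$,

$$
|\phi(\bar t+u,\omega\otimes_{\bar t}\omega')-\phi(t+u,\omega\otimes_t\omega')|\le\Lambda\,\rho(t,\bar t;\omega)\tag{4.1}
$$

for all $\omega,\omega'$ and $0\le t\le\bar t\le\bar t+u\le T$. In words, deleting a piece of the history changes $\phi$ by at most a multiple of the parabolic size of that piece. The case $u=0$ bounds the time increments of $\phi$.

Fix $(t,\omega)$ with $t<T$, and put $S=T-t$. Let $B$ be an $n$-dimensional Brownian motion with augmented filtration $(\mathcal G_u)$. Write $\phi_u=\phi(t+u,\omega\otimes_tB)$ and

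$$
X_u=\int_0^u\sigma_{C,s}^\top\,dB_s-\int_0^u\big(\mu_{C,s}+\tfrac12\|\sigma_{C,s}\|^2\big)ds,\qquad D_u=e^{X_u-\int_0^u\mu_{F,s}ds}.
$$

Set also $m(x,w,r)=\tilde R_C(e^x,w,r)$. In this section we make

**Assumption-[L].**

1. The coefficients $\mu_C,\mu_F,\sigma_C,f_C,w,r$ are cut-Lipschitz, and the bounds in [C] and [G] hold for every $\omega$.
2. There is a bounded cut-Lipschitz functional $\psi$, the user cost of capital, such that $D_u/f_{C,u}+\int_0^uD_s\psi_s\,ds$ is a martingale for every $(t,\omega)$.
3. Condition (2.1) holds. The function $m$ is locally Lipschitz, with $|\nabla m|\le\Lambda e^{\Lambda|x|}$ a.e. On each compact set, $-m_x$ is a.e. bounded below by a positive constant.
4. The function $x\mapsto G'(e^x)$ is Lipschitz.

**Remark 4.1.** Deterministic $\frac12$-Hölder functions satisfy (4.1). So do $W$ itself and, by Gronwall's lemma, solutions of $d\xi=\beta(t,\xi)\,dt+dW$ with $\beta$ bounded and Lipschitz. Splitting time at $t$ and $\bar t$ shows that the class is stable under:

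- Lipschitz functions of finitely many of its members;
- running maxima;
- memory terms $\int_0^t\chi(t-s)\phi(s)\,ds$, with $\chi$ Lipschitz and $\phi$ bounded.

So the coefficients need not be functions of any finite-dimensional Markov process. Dependence on the value of $W$ at a fixed intermediate date is not covered.

If $f_C$ has a bounded cut-Lipschitz time derivative, condition 2 holds with $\psi=(\mu_C+\mu_F+f_C'/f_C)/f_C$. Condition 3 holds for Cobb–Douglas production with decreasing returns, also under upper bounds on the inputs. In that case $\log m$ is piecewise affine in $(x,\log w,\log r)$, with negative slopes in $x$. $\square$

For stopping times $\theta\le S$, define

$$
H_u(x)=D_u\big[\psi_u-m(x+X_u,w_u,r_u)\big],\qquad F(x)=D_S\big[1/f_{C,S}-G'(e^{x+X_S})\big]\ge0,
$$

$$
J(x,\theta)=E\Big\{\int_0^\theta H_u(x)\,du+F(x)1_{\{\theta=S\}}\Big\},\qquad U(t,\omega,x)=\sup_\theta J(x,\theta).
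$$

By condition 2, $J(x,\theta)$ is the saving from buying a marginal unit at time $t+\theta$ instead of $t$, when the log-capacity is $x$. The function $U$ is non-negative. It is non-decreasing and locally Lipschitz in $x$, uniformly in $(t,\omega)$. Put

$$
b(t,\omega)=\sup\{x:U(t,\omega,x)=0\}.
$$

Fix $T_1<T$ and consider $t\le T_1$. Below, $K$ and $q$ are large constants and $\kappa>0$ is a small one. They may change from line to line. They depend on the data, on $T_1$ and on a bounded range for $x$, but never on $t$, $\omega$, stopping times or partitions.

The first lemma shows that errors are controlled by $E\theta$, however small it is, and that a shift of $x$ can absorb them.

**Lemma 4.2.** *Let $Y$ be a vector Itô process with $Y_0=0$ and coefficients bounded by $K$. Let $Y^*=\max_{u\le S}|Y_u|$, and let $\eta$ be the first time $|Y|=1$. For every stopping time $\theta\le S$,*

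$$
E\{\theta e^{qY^*}\}\le K\,E\{\theta\wedge\eta\}.\tag{4.2}
$$

*Moreover, for $x$ in a bounded set and $0\le\delta\le1$,*

$$
J(x+\delta,\theta)\ge J(x,\theta)+\kappa\delta\,E\theta.\tag{4.3}
$$

**Proof.** Itô's formula gives $P(\eta\le\theta)\le E|Y_{\theta\wedge\eta}|^2\le KE\{\theta\wedge\eta\}$. We also have

$$
\theta\le\theta\wedge\eta+T1_{\{\eta\le\theta\}}.
$$

The right side is $\mathcal G_{\theta\wedge\eta}$-measurable, and $E\{e^{qY^*}\mid\mathcal G_{\theta\wedge\eta}\}\le K$. This proves (4.2).

Now take $Y=X$. Both $H$ and $F$ are non-decreasing in $x$, and $H_u(x+\delta)-H_u(x)\ge\kappa\delta$ for $u\le\eta$. So the gain is at least $\kappa\delta E\{\theta\wedge\eta\}$, and (4.2) gives (4.3). $\square$

**Lemma 4.3.** *There is $R<\infty$ such that, for all $t\le T_1$ and $\omega$, we have $U(t,\omega,-R)=0$ and $J(R,S)>0$. In particular $|b|\le R$.*

**Proof.** By condition 2,

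$$
J(x,S)=\frac1{f_C(t,\omega)}-E\Big\{\int_0^SD_u\,m(x+X_u,w_u,r_u)\,du+D_SG'(e^{x+X_S})\Big\}.
$$

The expectation tends to zero as $x\to\infty$, uniformly in $(t,\omega)$, because $X^*$ has uniformly bounded exponential moments.

For the other bound, put $\underline m(x)=\min_A m(x+1,\cdot)$. By (2.1) and compactness of $A$, $\underline m(x)\to\infty$ as $x\to-\infty$. Use $1_{\{\theta=S\}}\le\theta/(T-T_1)$ and (4.2) with $Y=X$ to get

$$
J(x,\theta)\le KE\{\theta e^{X^*}\}-\kappa\,\underline m(x)E\{\theta\wedge\eta\}\le\big(K-\kappa\,\underline m(x)\big)E\{\theta\wedge\eta\}.
$$

Here the constants do not depend on $x$. So $J(x,\theta)\le0$ for all $\theta$ once $x$ is sufficiently negative. $\square$

**Proposition 4.4.** *For $x$ in a bounded set there is $K_0$ such that, if $t\le\bar t\le T_1$ and $\varepsilon=\rho(t,\bar t;\omega)\le1/K_0$, then*

$$
U(t,\omega,x-K_0\varepsilon)\le U(\bar t,\omega,x)\le U(t,\omega,x+K_0\varepsilon).\tag{4.4}
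$$

**Proof.** Let $t<\bar t$. Mark with a bar the objects of the problem at $(\bar t,\omega)$, built from the same $B$. Then $0<S-\bar S\le\varepsilon^2$.

By (4.1), the coefficients of the two problems differ by at most $K\varepsilon$ on $[0,\bar S]$. So Lemma 4.2 applies to

$$
Y=\big(X,\ \bar X,\ (X-\bar X)/\varepsilon\big),
$$

with the last two components frozen after $\bar S$. Condition 3 gives

$$
|H_u(x)-\bar H_u(x)|\le K\varepsilon e^{qY^*},\qquad u\le\bar S.
$$

The oscillations of $B$ and $X$ on $[\bar S,S]$ have conditional $L^2$ norms at most $K\varepsilon$. With conditions 1 and 4, this gives

$$
E\Big\{|F(x)-\bar F(x)|+\int_{\bar S}^S|H_u(x)|\,du\;\Big|\;\mathcal G_{\bar S}\Big\}\le K\varepsilon\,E\{e^{qY^*}\mid\mathcal G_{\bar S}\}.
$$

Given $\theta\le S$, put $\bar\theta=\theta\wedge\bar S$. Since $F\ge0$,

$$
\bar F1_{\{\bar\theta=\bar S\}}-F1_{\{\theta=S\}}\ge-|F-\bar F|\,1_{\{\bar\theta=\bar S\}}.
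$$

Also $1_{\{\bar\theta=\bar S\}}\le\bar\theta/(T-T_1)$. The estimates above and (4.2) therefore yield

$$
\bar J(x,\bar\theta)\ge J(x,\theta)-K\varepsilon E\bar\theta.
$$

By (4.3), $\bar J(x+K_0\varepsilon,\bar\theta)\ge J(x,\theta)$ for $K_0$ large. Taking the supremum over $\theta$ and shifting $x$ gives the first inequality in (4.4).

Conversely, given $\bar\theta\le\bar S$, put $\theta=\bar\theta+(S-\bar S)1_{\{\bar\theta=\bar S\}}$. Then $\{\theta=S\}=\{\bar\theta=\bar S\}$, and the same estimates give $J(x,\theta)\ge\bar J(x,\bar\theta)-K\varepsilon E\theta$. Applying (4.3) again proves the second inequality. $\square$

Since $T_1$ is arbitrary, $U$ is jointly continuous in $(t,x)\in[0,T)\times\mathbb R$ along each path. By Appendix A, the Snell envelope of the problem at $(t,\omega)$ is then, almost surely for all $u<S$,

$$
\operatorname*{ess\,sup}_{\theta\ge u}E\Big\{\int_u^\theta H_s(x)\,ds+F(x)1_{\{\theta=S\}}\;\Big|\;\mathcal G_u\Big\}=D_u\,U(t+u,\omega\otimes_tB,x+X_u).\tag{4.5}
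$$

Let $\theta_x$ be the first zero of this process, or $S$ if there is none. It is optimal, and it is non-decreasing in $x$.

**Theorem 4.5.** *Under Assumption-[L], almost surely $\hat y(t)=e^{b(t,W)}$ for all $t<T$. For each $T_1<T$ there is a non-random $K$ such that, for $t\le\bar t\le T_1$,*

$$
|\log\hat y(t)|\le K,\qquad|\log\hat y(\bar t)-\log\hat y(t)|\le K\rho(t,\bar t;W).
$$

*In particular, $\hat y$ is positive and continuous on $[0,T)$.*

**Proof.** Condition 2 and (4.5), applied to the problem started at time $0$, give

$$
k(t)-\Gamma^{0,z}(t)=D(t)\,U\big(t,W,\log(zC^o(t))\big).\tag{4.6}
$$

So $\hat y=e^b$ by (2.3). The first bound is Lemma 4.3. The second follows from (4.4) if $\rho\le1/K_0$, and from the first bound otherwise. $\square$

To compare with discrete time we need a lower bound on $U$ near the boundary. Write $b=b(t,\omega)$, and let

$$
a=-H_0(b)
$$

be the initial cost of waiting at the boundary. We do not assume that $a$ is bounded away from zero. Put

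$$
O_u=\sqrt u+\max_{s\le u}|B_s|+\max_{s\le u}|X_s|.
$$

Assumption-[L] and Doob's inequality give, for $0\le\delta\le1$ and stopping times $\theta\le S$,

$$
|H_u(b+\delta)+a|\le K(\delta+O_u)e^{qO_u},\qquad EO_\theta^2\le KE\theta.\tag{4.7}
$$

**Lemma 4.6.** *There is $\delta_0>0$ such that, for $t\le T_1$, all $\omega$ and $0<\delta\le\delta_0$,*

$$
E\theta_{b+\delta}\ge\kappa\delta^2,\qquad U(t,\omega,b+\delta)\ge\kappa\,a^+\delta^2.
$$

**Proof.** Apply Proposition 4.4 with $(T_1+T)/2$ in place of $T_1$. Put $\lambda=1/(4K_0+4)$ and $x=b+\delta/2$, and let $\eta$ be the first time $O=\lambda\delta$. Then $\eta\le\lambda^2\delta^2$, so $t+\eta\le(T_1+T)/2$ if $\delta_0$ is small. By (4.7), $E\eta\ge\kappa\delta^2$.

For $u\le\eta$, (4.4) along the path $\omega\otimes_tB$ gives

$$
0<U(t,\omega,b+\delta/4)\le U(t+u,\omega\otimes_tB,x+X_u)\le U(t,\omega,b+\delta).
$$

Hence $\theta_{b+\delta}\ge\theta_x\ge\eta$, which proves the first claim.

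The martingale property of the Snell envelope up to $\theta_x$, together with (4.7), gives

$$
\begin{aligned}
0\le U(t,\omega,x)&=E\Big\{\int_0^\eta H_u(x)\,du+D_\eta U(t+\eta,\omega\otimes_tB,x+X_\eta)\Big\}\\
&\le(-a+K\delta)E\eta+K\,U(t,\omega,b+\delta).
\end{aligned}
$$

On the other hand, (4.3) gives $U(t,\omega,b+\delta)\ge J(b+\delta,\theta_x)\ge\kappa\delta E\eta$. Combining the two, $aE\eta\le KU(t,\omega,b+\delta)$. This proves the second claim. $\square$

## 5 A unifying view on the investment boundary and its computation

We return to the general setting of Section 2.

**Theorem 5.1.** *Under Assumptions [C], [R] and [G], the following hold. Relations between processes are understood up to evanescent sets.*

1. *The investment boundary $\hat y$ is the unique base capacity with parameter $0$.*
2. *For every $y>0$ we have $l^\star_y\le\hat y$, with equality on $\{yC^o\le\hat y\}$. Consequently*
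$$
l^\star_y\vee yC^o=\hat y\vee yC^o.
$$
3. *If (2.1) holds and $G'$ is strictly decreasing, there is no $y>0$ for which $l^\star_y$ and $\hat y$ are indistinguishable.*

**Proof.** Part 1 follows from Theorem 3.2, since (3.4) with $y=0$ is (2.3).

For part 2, note that $\Gamma^{y,z}\le\Gamma^{0,z}$, with equality for $z\ge y$. By (3.3), at every stopping time $\tau<T$,

$$
\{l^\star_y(\tau)\ge zC^o(\tau)\}\subset\{\hat y(\tau)\ge zC^o(\tau)\}\quad a.s.,
$$

with equality for $z\ge y$. Use this for $z=y$ and for all rational $z$, and apply the optional section theorem.

For part 3, suppose that $l^\star_y=\hat y$, and let $L=\hat y/C^o$. Then (3.1) is an equality for both parameters $0$ and $y$. Subtracting, we get

$$
E\{\gamma(M(t,T))-\gamma(y\vee M(t,T))\}=0\qquad\text{for every }t<T.
$$

Since $\gamma$ is strictly decreasing, $M(t,T)\ge y$ a.s. So $\theta=\inf\{u\ge t:L(u)\ge y/2\}$ is a.s. smaller than $T$, and $L(\theta)\ge y/2$. By (3.3),

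$$
Ek(\theta)=E\Gamma^{0,y/2}(\theta)\le E\Big\{\int_t^Tg(u,y/2)\,du+\gamma(y/2)\Big\}.
$$

Letting $t\uparrow T$ gives $Ek(T)\le E\gamma(y/2)<E\gamma(0)\le Ek(T)$, a contradiction. $\square$

**Example 5.2.** The identity also fails at fixed times. Take

$$
\sigma_C=\mu_C=0,\quad\mu_F=1,\quad f_C(t)=e^{-t},\quad\tilde R_C=c^{-1/2},\quad G'(c)=e^{-c}.
$$

This marginal profit comes from the production function given by $2\sqrt c$ plus the square roots of the other two inputs. All hypotheses of [7, Theorem 5.1] hold, including (1.3).

Here $C^o=k=1$, so it is optimal to stop either at once or at $T$. By (3.4), $l^\star_y(t)$ is the root $z$ of

$$
(e^{-t}-e^{-T})z^{-1/2}+e^{-T}e^{-(y\vee z)}=1,
$$

and $\hat y(t)$ is the root for $y=0$. Hence $l^\star_y(t)<\hat y(t)$ whenever $\hat y(t)<y$, which is the case for all $t$ near $T$. The last step of the proof in [7] compares two stopping problems only over times $\theta<T$, and so does not see their different terminal values. $\square$

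The integral equation of [7, Corollary 5.2] survives, without (1.3).

**Corollary 5.3.** *If the coefficients are deterministic, then so is $\hat y$. It is the unique non-negative, upper right-continuous function $l$ such that, for all $t<T$,*

$$
\begin{aligned}
E\Big\{&\int_t^T\frac{D(u)}{D(t)}\tilde R_C\Big(\sup_{t\le s<u}l(s)\frac{C^o(u)}{C^o(s)},w(u),r(u)\Big)du\\
&+\frac{D(T)}{D(t)}G'\Big(\sup_{t\le s<T}l(s)\frac{C^o(T)}{C^o(s)}\Big)\Big\}\le\frac1{f_C(t)},
\end{aligned}\tag{5.1}
$$

*with equality where $l(t)>0$. Under (2.1), equality holds for all $t<T$.*

**Proof.** The boundary is deterministic by Appendix A. Let $\Psi_l(t)$ be the left side of (5.1). For deterministic $l$, the strong Markov property shows that the left side of (3.1) with $y=0$ equals $D(\tau)\Psi_l(\tau)$. So (3.1) and (5.1) are equivalent, and Theorems 3.2 and 5.1 apply. $\square$

**Corollary 5.4.** *The investment process defined by*

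$$
\bar\nu(t)=\sup_{0\le u<t}\big[\hat y(u)/C^o(u)-y\big]^+,\qquad\bar\nu(0)=0,
$$

*is optimal. Under Assumption-[L] it is continuous on $(0,T]$.*

**Proof.** We use the decomposition into marginal units of [1]. For any investment process, let $\theta(z)=\inf\{t:y+\bar\nu(t)>z\}\wedge T$. Fubini's theorem gives

$$
\mathcal J_y(\nu)=\mathcal J_y(0)+\int_y^\infty E\Big\{\int_{\theta(z)}^Tg(u,z)\,du+[\gamma(z)-k(\theta(z))]1_{\{\theta(z)<T\}}\Big\}dz.
$$

For the stated process, $\theta(z)$ equals the optimal time of Lemma 3.1, with parameter $0$ and $\tau=0$, for almost every $(z,\omega)$. So almost every integrand is maximal, and in particular non-negative.

It remains to check that the expected cost is finite. The truncations $\bar\nu\wedge j$ have $\mathcal J_y\ge0$ by the same formula. Since $\tilde R$ and $G$ are sublinear and $D$ is a supermartingale, expected revenue is at most a constant plus half the expected cost. So the costs of the truncations are bounded uniformly in $j$, and monotone convergence applies.

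Continuity follows from Theorem 4.5. $\square$

Our second main result is the quantitative form of the identification.

**Theorem 5.5.** *Under Assumptions [C], [R], [G] and [L], for every $T_1<T$ there is a non-random $K$ with the following property. For every partition $\pi$ of mesh $h$, the solution of (3.5) satisfies, almost surely,*

$$
\hat y(t_i)\le l^\pi(t_i)\le e^{K\sqrt h}\,\hat y(t_i)\qquad\text{for all }t_i\le T_1.\tag{5.2}
$$

**Proof.** Let $t=t_i\le T_1$. Let $U^\pi(t,\omega,x)$ be the supremum of $J(x,\theta)$ over stopping times with $t+\theta\in\pi$. As in (4.6),

$$
k(t)-\Gamma^z_\pi(t)=D(t)\,U^\pi\big(t,W,\log(zC^o(t))\big)\quad a.s.
$$

By Proposition 3.3, $\log l^\pi(t)=\sup\{x:U^\pi(t,W,x)=0\}$ a.s. Since $U^\pi\le U$, the first inequality in (5.2) follows.

Lemma 4.3 gives $\log l^\pi(t)\le R$ and $b\ge-R$, so we may assume that $h$ is small. Fix $\omega$ and $\delta\le\delta_0$. Let $\theta=\theta_{b+\delta}$, and let $t+\theta^\pi$ be the first point of $\pi$ not before $t+\theta$. Then $\theta^\pi$ is a stopping time with $\theta\le\theta^\pi\le\theta+h$.

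Since $F\ge0$, Lemma 4.6, (4.7) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
J(b+\delta,\theta^\pi)&\ge U(t,\omega,b+\delta)+E\int_\theta^{\theta^\pi}H_u(b+\delta)\,du\\
&\ge\kappa a^+\delta^2-a^+h-Kh\big(\delta+(E\theta^\pi)^{1/2}\big).
\end{aligned}
$$

By Lemma 4.6 again, $E\theta^\pi\ge\kappa\delta^2$. Therefore $\delta+(E\theta^\pi)^{1/2}\le KE\theta^\pi/\delta$. A further shift by $\delta$ in (4.3) now yields

$$
J(b+2\delta,\theta^\pi)\ge a^+(\kappa\delta^2-h)+\Big(\kappa\delta-\frac{Kh}\delta\Big)E\theta^\pi.
$$

Take $\delta=K_1\sqrt h$ with $K_1$ large. The first term is then non-negative and the second is positive, whatever the size of $a$. So $U^\pi(t,\omega,b+2K_1\sqrt h)>0$, which proves (5.2). $\square$

**Example 5.6.** The order $\sqrt h$ is attained even with constant coefficients. Take

$$
n=1,\quad\sigma_C=f_C=1,\quad\mu_C=\tfrac12,\quad\mu_F=0,\quad\tilde R_C=c^{-1/2}.
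$$

Let $b=\log(16/9)$, and define the scrap value by

$$
G'(e^x)=1-V(x),\qquad V(x)=\big[(1-e^{-(x-b)/2})^+\big]^2.
$$

Assumption-[L] holds with $\psi=\frac12$. Under the measure $Q$ with density $e^{S/2}D_S$, the process $X$ is a standard Brownian motion.

Put $p(x)=\frac12-e^{-x/2}$. Then $V\in C^1$, $\frac12V''-\frac12V=-p$ on $(b,\infty)$, and $p\le-\frac14$ on $(-\infty,b]$. Itô's formula gives

$$
J(x,\theta)=V(x)+E^Q\Big\{\int_0^\theta e^{-u/2}p(x+X_u)1_{\{x+X_u\le b\}}\,du-e^{-\theta/2}V(x+X_\theta)1_{\{\theta<S\}}\Big\}.
$$

Hence $U=V$ and $\hat y\equiv16/9$.

Now take a uniform grid with step $h\le1$, and let $x=b+\sqrt h/4$. Then $V(x)\le h/64$. Every grid rule that does not stop at once has $\theta\ge h$. Keeping only $u\in[h/4,h]$ in the integral, we obtain

$$
J(x,\theta)\le\frac h{64}-\frac14e^{-1/2}\cdot\frac{3h}4\,\Phi(-\tfrac12)<0,
$$

where $\Phi$ is the standard normal distribution function. Thus $l^\pi(t_i)\ge e^{\sqrt h/4}\,\hat y(t_i)$ for every $i<N$. $\square$

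Under Assumption-[L], these results give the following procedure.

1. Choose a partition and solve (3.5) backwards in time. The initial capacity plays no role.
2. At each $t_i\le T_1$, the boundary lies in $[e^{-K\sqrt h}\,l^\pi(t_i),\ l^\pi(t_i)]$. Theorem 4.5 controls it between grid points.
3. For any initial capacity, Corollary 5.4 expresses the optimal investment in terms of this one boundary.

The bound (5.2) concerns the time discretization in (3.5). It does not include any error made in evaluating the integrals and conditional expectations.

## Appendix A. Review of the optimal stopping facts

**Optimal times.** We use the following form of [17, Theorem 2.2]. For a continuous adapted reward on a compact time interval, with integrable supremum of its absolute value, the Snell envelope has a right-continuous version. The first time it meets the reward is optimal, and it is a martingale up to that time.

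The costs in (2.2) are continuous except for a downward jump at $T$, since $\gamma\le k(T)$. Interpolate that jump linearly over $[T,T+1]$, keeping the filtration constant. The value before $T$ is unchanged, and the theorem applies. Its optimal time, truncated at $T$, is optimal for (2.2). The same argument applies to $J$, since $F\ge0$.

**Conditioning on the past.** Fix $u$ in (4.5). Every stopping time $\theta\ge u$ is a.s. equal to a stopping time of the uncompleted right-continuous filtration. Once the path up to $u$ is fixed, $\theta-u$ is a stopping time for the later increments. This gives "$\le$" in (4.5).

For the converse, take a countable family of stopping times for the remaining horizon such that the pairs formed by the time and the indicator of reaching the horizon are dense in probability. By dominated convergence, $U$ is the supremum over this family for all paths and all $x$. Each member can be started at time $u$, which gives "$\ge$" and the measurability of $U$.

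So (4.5) holds a.s. for each $u$, and then for all $u$ simultaneously by right-continuity. The argument at a fixed time also applies to grid-valued stopping times.

**Deterministic coefficients.** The same conditioning gives $\Gamma^{0,z}(t)=D(t)\,v(t,zC^o(t))$ a.s. for each $t$, where $v(t,c)$ is the deterministic value function of [7].

By dominated convergence, $v$ is continuous in $c$, uniformly in $t$. Dynamic programming, the bound $v\le1/f_C$ and the continuity of $f_C$ show that, for $t<t'<T$,

$$
v(t,c)-E\Big\{\frac{D(t')}{D(t)}\,v\Big(t',c\frac{C^o(t')}{C^o(t)}\Big)\Big\}\to0\qquad\text{as }t'-t\to0.
$$

So $v$ is continuous on $[0,T)\times(0,\infty)$, and the identity for $\Gamma^{0,z}$ holds for all $t<T$ simultaneously. Then (2.3) becomes $\hat y(t)=\sup\{c>0:v(t,c)=1/f_C(t)\}$, which is the definition in [7].

## References

[1] F. M. Baldursson, I. Karatzas, Irreversible investment and industry equilibrium, *Finance Stoch.* 1 (1997).

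[2] P. Bank, D. Besslich, On a stochastic representation theorem for Meyer-measurable processes and its applications in stochastic optimal control and optimal stopping, arXiv:1810.08491.

[3] P. Bank, N. El Karoui, A stochastic representation theorem with applications to optimization and obstacle problems, *Ann. Probab.* 32 (2004).

[4] P. Bank, H. Föllmer, American options, multi-armed bandits, and optimal consumption plans: a unifying view, in *Paris–Princeton Lectures on Mathematical Finance 2002*, Springer, 2003.

[5] L. A. Caffarelli, The obstacle problem revisited, *J. Fourier Anal. Appl.* 4 (1998).

[6] H. Chernoff, Sequential tests for the mean of a normal distribution IV (discrete case), *Ann. Math. Statist.* 36 (1965).

[7] M. B. Chiarolla, A unifying view on the irreversible investment exercise boundary in a stochastic, time-inhomogeneous capacity expansion problem, arXiv:2209.09878. Numbering refers to the version whose Section 4 is titled "The case of deterministic coefficients".

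[8] M. B. Chiarolla, G. Ferrari, Identifying the free boundary of a stochastic, irreversible investment problem via the Bank–El Karoui representation theorem, *SIAM J. Control Optim.* 52 (2014).

[9] M. B. Chiarolla, U. G. Haussmann, On a stochastic, irreversible investment problem, *SIAM J. Control Optim.* 48 (2009).

[10] T. De Angelis, G. Stabile, On Lipschitz continuous optimal stopping boundaries, *SIAM J. Control Optim.* 57 (2019).

[11] P. Dupuis, H. Wang, On the convergence from discrete to continuous time in an optimal stopping problem, *Ann. Appl. Probab.* 15 (2005).

[12] N. El Karoui, I. Karatzas, Dynamic allocation problems in continuous time, *Ann. Appl. Probab.* 4 (1994).

[13] G. Ferrari, On an integral equation for the free-boundary of stochastic, irreversible investment problems, *Ann. Appl. Probab.* 25 (2015).

[14] G. Ferrari, P. Salminen, Irreversible investment under Lévy uncertainty: an equation for the optimal boundary, *Adv. Appl. Probab.* 48 (2016).

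[15] T. L. Lai, Y.-C. Yao, F. AitSahlia, Corrected random walk approximations to free boundary problems in optimal stopping, *Adv. Appl. Probab.* 39 (2007).

[16] K. Noba, J. L. Pérez, K. Yamazaki, Q. Zhang, Continuous-time multi-armed bandits under random intervention times, arXiv:2603.03661.

[17] G. Peskir, A. Shiryaev, *Optimal Stopping and Free-Boundary Problems*, Birkhäuser, 2006.

[18] F. Riedel, X. Su, On irreversible investment, *Finance Stoch.* 15 (2011).

[19] J. Vecer, An $O(n^{-1/2})$ remainder for the Chow–Robbins stopping boundary, arXiv:2611.31574.
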